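\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{An asymptotic Sudakov--Fernique inequality between\\ Rademacher processes and tree-indexed random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We compare Rademacher processes with the simple random walk indexed by a finite tree. Suppose that a set of vertices is mapped into $[0,1]^n$ so that squared Euclidean distances are at least the tree distances. We show that the Rademacher complexity of the image is at least $M-CM/\log(2+M)$, where $M$ is the expected maximum of the walk over these vertices and $C$ is universal. The leading constant one is optimal. The tree and the dimension are arbitrary, so the result covers index sets that are too large for Gaussian approximation.
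\end{abstract}

\section{Introduction}

\noindent Sharp lower bounds for expected suprema usually come from comparison with a simpler process. We look for such a comparison for random signs. For a finite set $T\subset\R^n$, write
\[
g(T):=\E\max_{t\in T}\langle G,t\rangle,\qquad r(T):=\E\max_{t\in T}\langle \cE,t\rangle,\qquad R_p(T):=\max_{t\in T}\|t\|_p,
\]
where $G$ is a standard Gaussian vector and $\cE=(\epsilon_1,\dots,\epsilon_n)$ is uniform on $\{-1,1\}^n$. The letters $C,c$ stand for positive universal constants, which may change from line to line.\\

\noindent By the Sudakov--Fernique inequality, $g(T)$ cannot decrease when the Euclidean distances in $T$ increase. The Rademacher complexity $r(T)$ has no such property. It inherits an approximate version whenever it is close to $g(T)$, and the following refinement \cite[Theorem 3.9]{Sha} of a theorem of Talagrand \cite{Tal02} gives a condition for this.

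\begin{theorem}[Sharma]\label{thm:sharma}
For every finite $T\subset\R^n$,
\[
|r(T)-g(T)|\le C\max\big\{R_4(T)(\log|T|)^{3/4},\ R_\infty(T)\log|T|\big\}.
\]
\end{theorem}

\noindent Comparisons of this kind yield a Sudakov minoration for signs \cite{Tal02}, \cite[Corollary 1.2]{Sha}. Its general form \cite[Theorem 6.4.1]{Tal21} reads as follows.

\begin{theorem}[Talagrand]\label{thm:sudakov}
If $R_\infty(T)\le1$ and distinct points of $T$ are at Euclidean distance at least $a$, then $r(T)\ge c\min\{a\sqrt{\log|T|},\,a^2\}$.
\end{theorem}

\begin{remark}\label{rem:window}
Theorem \ref{thm:sharma} gives no information once $\log|T|$ reaches $(R_2/R_\infty)^2$, the end of the window described in \cite[Section 4.1]{Sha}. At that point $r(T)$ and $g(T)$ can differ by a constant factor. Hence sharper Gaussian approximations, such as those of \cite{CCKK}, do not help there either.
\end{remark}

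\noindent This suggests a question. Keep the two kinds of data that occur above, namely the Euclidean distances and the bound on the coordinates, but allow $|T|$ to be arbitrary. \emph{Which configuration has the smallest Rademacher complexity?} We answer this, to leading order, when the squared distances are bounded below by a tree metric.\\

\noindent Let $V$ be a nonempty set of vertices of a finite rooted tree with graph distance $d$. Put independent random signs on the edges, let $S_v$ be their sum along the path from the root to $v$, and set
\[
M=M(V):=\E\max_{v\in V}S_v,\qquad D:=\max_{u,v\in V}d(u,v).
\]
We call $T=\{t_v\}_{v\in V}\subset\R^n$ an \emph{expansion} of $V$ if
\begin{equation}\label{eq:expansion}
\|t_u-t_v\|_2^2\ge d(u,v)\quad\text{and}\quad\|t_u-t_v\|_\infty\le1\qquad\text{for all }u,v\in V.
\end{equation}
The indicator vectors $s_v$ of the paths from the root form an expansion, with $\|s_u-s_v\|_2^2=d(u,v)$ and Rademacher complexity $M$. We show that no expansion does substantially worse.

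\begin{itemize}
\item Theorem \ref{thm:main} states that every expansion $T$ of $V$ satisfies
\[
r(T)\ge\Big(1-\frac{C}{\log(2+M)}\Big)M .
\]
\item Theorem \ref{thm:power} gives $r(T)\ge M-C\sqrt M\,D^{1/4}\log^{3/4}(2D)$ for $D\ge1$. This error is smaller when $M$ exceeds $\sqrt D$ by a power of $D$. The theorem also allows deterministic shifts, and so it applies to free energies at every temperature.
\item Behind both results is Proposition \ref{prop:measure}, a lower bound of majorizing measure type with asymptotically sharp constant. It holds for subsets of $[0,1]^n$ that carry a sequence of separated partitions.
\end{itemize}

\noindent The closest earlier results are of two kinds. The contraction principle \cite[Theorem 2.2]{BL} has constant one, but it needs domination coordinate by coordinate, which \eqref{eq:expansion} does not provide. The Bernoulli theorem of Bednorz and Lata{\l}a \cite{BL} determines $r(T)$ up to a universal factor. In its information-theoretic form (see Liu and Zadik \cite{LZ}, and \cite[(31)]{BMM}) it does so through a functional that increases with the quantities $\sum_i\min\{|t_{u,i}-t_{v,i}|^2/\lambda^2,1\}$, $\lambda>0$. Under \eqref{eq:expansion} this gives $r(T)\ge cM$. Our contribution is to replace $c$ by $1-o(1)$, uniformly over all trees. A minoration at a single scale cannot do this, whatever its constant; see Section \ref{sec:versus}.\\

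\noindent The proof couples $\cE$ with a random index of prescribed law, and optimizes the coupling against a penalty. Such couplings go back to Fernique. They are used in \cite{LZ,BMM}, and with a mutual information penalty in \cite[Section 3]{Bed}. Our penalty is a sum over the nodes of the tree, like the regularizers used for online algorithms in \cite{BCLL}, and each term is a power slightly larger than one. This lets the optimizer choose its own temperature at every node. We then use its optimality along each edge of the discrete cube. The coarsest scales of the tree are treated separately, by the Gaussian comparison of \cite{Sha} and a partitioning argument of De, Nadimpalli, O'Donnell and Servedio \cite{DNOS}.\\

\noindent The paper has three further sections.
\begin{itemize}
\item Section \ref{sec:background} lists the known results that we use, and some elementary facts about entropy.
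\item Section \ref{sec:main} contains the main results and their proofs.
\item Section \ref{sec:discussion} compares them with Theorems \ref{thm:sharma} and \ref{thm:sudakov}, shows that the hypotheses are needed, and treats tree codes and free energies.
\end{itemize}

\section{Background material}\label{sec:background}

\subsection{Gaussian and Rademacher processes}

Expected maxima do not change when the index set is translated. In particular, an expansion may be assumed to lie in $[0,1]^n$. Khintchine's inequality gives $\|t-t'\|_2\le Cr(T)$ for $t,t'\in T$, and hence $c\sqrt D\le M\le D$. We shall use three further standard facts.

\begin{itemize}
\item \emph{Concentration} \cite[Theorem 4.7]{LT}. The variable $Z=\max_{t\in T}\langle\cE,t\rangle$ satisfies
\begin{equation}\label{eq:conc}
\PP\big(|Z-\E Z|>yR_2(T)\big)\le Ce^{-cy^2},\qquad y>0.
\end{equation}
\item \emph{Majorizing measure theorem} \cite[Chapter 2]{Tal21}. A finite set $T$ has increasingly fine partitions $\cB_l$, $l\ge0$, with $|\cB_l|\le2^{2^l}$ and $\sum_l2^{l/2}\diam B_l(t)\le Cg(T)$ for all $t\in T$. Here $B_l(t)$ is the cell containing $t$, and diameters are Euclidean.
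\item \emph{Sudakov--Fernique inequality with shifts} \cite{Cha}. If $\|s_u-s_v\|_2\le\|t_u-t_v\|_2$ for all $u,v$ in a finite set, then $\E\max_v(b_v+\langle G,s_v\rangle)\le\E\max_v(b_v+\langle G,t_v\rangle)$ for all real $b_v$.
\end{itemize}

\noindent We also need a version of Theorem \ref{thm:sharma} with shifts.

\begin{lemma}\label{lem:gauss}
Let $T$ be finite, with $\ell_\infty$-diameter at most $1$ and Euclidean diameter at most $R$. For all real $b_t$ and $0<\beta\le1$,
\[
\Big|\E\max_{t\in T}(b_t+\langle\cE,t\rangle)-\E\max_{t\in T}(b_t+\langle G,t\rangle)\Big|\le C\beta^3R^2+\frac{\log|T|}{\beta}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda_\mu(x)=\log\int e^{\langle x,t\rangle}d\mu(t)$. By \cite[Proposition 4.10]{Sha}, if $\mu$ is a probability measure on a set $T'$ with $R_\infty(T')\le1$, then $|\E\Lambda_\mu(\cE)-\E\Lambda_\mu(G)|\le CR_4(T')^4$. Translate $T$ so that it contains $0$. Then $R_\infty(T)\le1$ and $R_4(T)^4\le R^2$. Take $T'=\beta T$ and give the point $\beta t$ mass proportional to $e^{\beta b_t}$. It remains to note that $0\le\beta^{-1}\log\sum_te^{\beta y_t}-\max_ty_t\le\beta^{-1}\log|T|$ for all real $y_t$.
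\end{proof}

\subsection{The rate function and a variational problem}

The rate function of a random sign is
\[
I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),\qquad |x|\le1 .
\]
It satisfies $I''(x)=(1-x^2)^{-1}$ and $x^2/2\le I(x)\le x^2\log2$. We write $I^{-1}$ for its inverse on $[0,1]$, and put $I^{-1}(y)=1$ for $y>\log2$. For $\lambda\ge0$ define
\[
\psi(\lambda)=\max_{|x|\le1}\big(x-\lambda I(x)\big).
\]
For $\lambda>0$ the maximum is attained at $x=\tanh(1/\lambda)$. The function $\psi$ is decreasing and $1$-Lipschitz, and $0\le\psi(\lambda)\le\min\{1,1/(2\lambda)\}$. We set $\psi(\infty)=0$.

Given $m=(m_1,\dots,m_k)$ with positive entries and $L=(L_1,\dots,L_k)\in[0,\infty)^k$, put
\[
\Gamma_m(L)=\max\Big\{\sum_{j=1}^km_jx_j:\ x\in[-1,1]^k,\ \ \sum_{l\le j}m_lI(x_l)\le L_j\ \text{ for all }j\Big\}.
\]
This is the analogue for signs of the ground state formula for the generalized random energy model \cite{Der,CCP}. The function $\Gamma_m$ is nondecreasing in each $L_j$. If $\sum_jm_j\le h$, it is unchanged when $L_j$ is replaced by $\min\{L_j,h\}$.

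\begin{lemma}\label{lem:Gamma}
Suppose that $\sum_jm_j\le h$.
\begin{enumerate}
\item If $\tau_1,\dots,\tau_k\ge0$ and $\lambda_j=\tau_j+\dots+\tau_k$, then $\Gamma_m(L)\le\sum_j\tau_jL_j+\sum_jm_j\psi(\lambda_j)$.
\item If $K\ge0$, then $\Gamma_m(L_1+K,\dots,L_k+K)\le\Gamma_m(L)+\sqrt{2hK}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $x$ be feasible. Then $x_j\le\psi(\lambda_j)+\lambda_jI(x_j)$, and
\[
\sum_l\lambda_lm_lI(x_l)=\sum_j\tau_j\sum_{l\le j}m_lI(x_l)\le\sum_j\tau_jL_j.
\]
(2) Let $x$ be feasible for $(L_j+K)_j$. Split $e_j:=m_jI(x_j)$ into nonnegative parts $e_j'+e_j''$ so that $\sum_{l\le j}e_l''=\min\{K,\sum_{l\le j}e_l\}$ for all $j$. Then $x_j':=I^{-1}(e_j'/m_j)$ is feasible for $L$. The function $I^{-1}$ is concave and vanishes at $0$, so it is subadditive. Hence $m_jx_j\le m_jx_j'+\sqrt{2m_je_j''}$. Sum over $j$ and apply the Cauchy--Schwarz inequality.
\end{proof}

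\subsection{Power entropies on the discrete cube}

For a function $f$ on $\{-1,1\}^n$, write $f=E_if+\epsilon_iD_if$, where $E_if$ and $D_if$ do not depend on $\epsilon_i$. For $f\ge0$ let $\Ent f=\E f\log f-\E f\log\E f$, and let $\Ent_if$ be the same quantity computed in the variable $\epsilon_i$ alone. Entropy tensorizes \cite[Theorem 4.10]{BLM}:
\begin{equation}\label{eq:tensor}
\Ent f\le\sum_i\E\Ent_if .
\end{equation}
Fix $0<\delta\le1$ and define, for $|y|\le x$,
\[
\Phi(x)=\frac{x^{1+\delta}}{\delta(1+\delta)},\qquad H(x,y)=\frac{\Phi(x+y)+\Phi(x-y)}2-\Phi(x).
\]
The convexity in the next lemma is the two-point case of a result of Lata{\l}a and Oleszkiewicz \cite{LO}.

\begin{lemma}\label{lem:H}
The function $H$ is jointly convex. For $x\ge0$ and $|z|\le1$,
\[
\frac{x^{1+\delta}I(z)}{1+\delta}\le H(x,xz)\le x^{1+\delta}I(z).
\]
\end{lemma}

\begin{proof}
By Taylor's formula,
\[
H(x,y)=\frac12\int_{-1}^1(1-|s|)\frac{y^2}{(x+sy)^{1-\delta}}\,ds .
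\]
The map $(y,w)\mapsto y^2/w$ is convex and decreasing in $w>0$, and $(x+sy)^{1-\delta}$ is concave. This proves convexity.

For the two bounds we may take $x=1$. When $\delta=0$ the integral above equals $I(y)$. The inequality $(1\pm w)^\delta\le1\pm\delta w$ gives
\[
(1+w)^{\delta-1}+(1-w)^{\delta-1}\le(1+w)^{-1}+(1-w)^{-1},\qquad |w|<1,
\]
and the upper bound follows. The lower bound follows from $w^{1+\delta}\ge w+\delta w\log w$ at $w=1\pm z$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $f:\{-1,1\}^n\to[0,1]$ have mean $\alpha>0$. If $K\ge0$ and $0\le L\le(\log(1/\alpha)-K)_+$, then
\[
e^{4\delta}\sum_i\E H(E_if,D_if)\ge L\big(\E f^{1+\delta}-\alpha e^{-\delta K}\big).
\]
\end{lemma}

\begin{proof}
Put $q=1+\delta$ and $J(y)=I(\tanh y)$. Since $J'(y)=y/\cosh^2y$, we have $J(qy)\le q^2J(y)$. If $z=\tanh y$, then $(1\pm z)^q=w(1\pm\tanh qy)$, where $w=\frac12((1+z)^q+(1-z)^q)\le2^\delta$. The entropy of the function with the two values $(1\pm z)^q$ is therefore
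\[
wJ(qy)\le2^\delta q^2I(z)\le e^{4\delta}H(1,z).
\]
This extends to $z=\pm1$ by continuity. By homogeneity and \eqref{eq:tensor}, the left side in the lemma is at least $\Ent f^q$.

Let $Z=\E f^q$. We may assume that $L>0$ and $Z>\alpha e^{-\delta K}$. Under the probability measure with density $f^q/Z$, the mean of $f^{-\delta}$ is $\alpha/Z$. By Jensen's inequality, the mean of $\log f$ under this measure is at least $\delta^{-1}\log(Z/\alpha)$. Thus
\[
\frac{\Ent f^q}Z\ge\frac q\delta\log\frac Z\alpha-\log Z=\log\frac1\alpha+\frac1\delta\log\frac Z\alpha\ge\log\frac1\alpha-K\ge L.\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}

We begin with the inequality that explains why steps of size one are extremal.

\begin{lemma}\label{lem:martingale}
Let $X_0,\dots,X_j$ be a martingale with values in $[0,1]$, let $\Delta_l=X_l-X_{l-1}$, and let $0\le\rho_1\le\dots\le\rho_j\le1$. Then $x=\sum_l\rho_l\Delta_l$ satisfies $|x|\le\rho_j$ and
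\[
\E I(x)\le\sum_{l=1}^jI(\rho_l)\,\E\Delta_l^2 .
\]
\end{lemma}

\begin{proof}
With $\rho_0=0$ we have $x=\sum_l(\rho_l-\rho_{l-1})(X_j-X_{l-1})$, so $|x|\le\rho_j$. We now truncate, as in real interpolation. For $s\ge0$, the same bound for the sequence $\min\{\rho_l,s\}$ shows that $|x|\le s+|\sum_l(\rho_l-s)_+\Delta_l|$. By orthogonality,
\[
\E(|x|-s)_+^2\le\sum_l(\rho_l-s)_+^2\,\E\Delta_l^2 .
\]
The claim follows because $I(x)=\frac12x^2+\frac12\int_0^1(|x|-s)_+^2I'''(s)\,ds$ and $I'''\ge0$ on $[0,1)$.
\end{proof}

\noindent Until the end of Proposition \ref{prop:measure} we work in the following setting. The set $V$ is finite, and $\cA_0,\cA_1,\dots,\cA_k$, with $k\ge1$, are increasingly fine partitions of $V$. The first is $\{V\}$ and the last consists of singletons. The cell of $\cA_j$ containing $v$ is $A_j(v)$. The numbers $m_1,\dots,m_k$ are positive, and $h$ is an integer with $\sum_jm_j\le h$. Finally, $T=\{t_v\}_{v\in V}\subset[0,1]^n$ satisfies
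\begin{equation}\label{eq:separated}
\|t_u-t_v\|_2^2\ge2(m_j+\dots+m_k)\qquad\text{whenever }A_j(u)\ne A_j(v).
\end{equation}
We fix $0<\delta\le1$ and the parameters
\[
Q=3kh,\qquad\kappa=Q^{-1}(Q^2+1)^{-k},\qquad a=Q^2\kappa^{-\delta}.
\]

Let $p$ be a probability measure on $V$. Call a signed measure $y$ \emph{admissible} for $p$ if $p+y$ and $p-y$ are both probability measures. Define
\begin{align*}
\cH(p,y)&=\sum_{j=1}^ka^j\sum_{A\in\cA_j}H\big(p(A),y(A)\big),\\
U_i(p)&=\max\Big\{\sum_{v\in V}y(v)\,t_{v,i}-\cH(p,y):\ y\text{ admissible for }p\Big\}.
\end{align*}
The pairs $(p,y)$ with $y$ admissible form a convex set, on which $\cH$ is convex. Hence \emph{each $U_i$ is concave}. We attach to $p$ the temperatures
\[
\tau_j(v)=a^jp(A_j(v))^\delta\quad(0\le j\le k),\qquad\lambda_j(v)=\tau_j(v)+\dots+\tau_k(v)\quad(1\le j\le k).
\]
Note that $\tau_0=1$. We write $\E_p$ for the expectation over $v\sim p$.

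\begin{lemma}\label{lem:local}
For every probability measure $p$ on $V$,
\[
\sum_{i=1}^nU_i(p)\ge\E_p\sum_{j=1}^km_j\psi(\lambda_j)-1 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: rounding the temperatures.} Put $\hat\tau_j=(\lfloor Q\tau_j\rfloor+1)/Q$ if $\tau_j<Q$, and $\hat\tau_j=\infty$ otherwise. Let $\hat\lambda_j=\hat\tau_j+\dots+\hat\tau_k$. Either $\hat\lambda_j\le\lambda_j+k/Q$, or $\lambda_j\ge Q$. In both cases
\begin{equation}\label{eq:round}
\psi(\hat\lambda_j)\ge\psi(\lambda_j)-k/Q .
\end{equation}
Let $\cF_0$ be the partition of $V$ according to the value of $(\hat\tau_1,\dots,\hat\tau_k)$. It has at most $(Q^2+1)^k$ cells. Let $\cF_j$ be the common refinement of $\cF_0$ and $\cA_j$, with cells $F_j(v)$.

\smallskip
\emph{Step 2: a test measure.} Fix $i$ and consider the martingale $X_j=\E_p[t_{v,i}\mid\cF_j]$, which ends at $X_k=t_{v,i}$. Let $\Delta_j$ be its differences. Put $\rho_j=\tanh(1/\hat\lambda_j)$. This sequence is nondecreasing in $j$ and $\cF_0$-measurable. Set
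\[
x_j=\sum_{l\le j}\rho_l\Delta_l,\qquad y(v)=p(v)x_k(v).
\]
Then $\E_px_k=0$, and $|x_k|\le1$ by Lemma \ref{lem:martingale}. So $y$ is admissible. By orthogonality,
\[
\sum_vy(v)t_{v,i}=\E_p\sum_l\rho_l\Delta_l^2 .
\]
On the other hand,
\[
\cH(p,y)\le\sum_{j=1}^k\E_p\,\tau_jI\big(\E_p[x_k\mid\cA_j]\big)\le\sum_{j=1}^k\E_p\,\hat\tau_jI(x_j)\le\E_p\sum_l\hat\lambda_lI(\rho_l)\Delta_l^2 .
\]
The first inequality is Lemma \ref{lem:H}. The second is Jensen's inequality, since $\tau_j$ is $\cA_j$-measurable and $\tau_j\le\hat\tau_j$. The third is Lemma \ref{lem:martingale}, applied on each cell of $\cF_0$. We use the convention $\infty\cdot0=0$; where $\hat\tau_j=\infty$ we have $\rho_1=\dots=\rho_j=0$ and $x_j=0$. By the choice of $\rho_l$, it follows that
\[
U_i(p)\ge\E_p\sum_l\psi(\hat\lambda_l)\Delta_l^2 .
\]

\emph{Step 3: summing over the coordinates.} Put $w_1=\psi(\hat\lambda_1)$ and $w_j=\psi(\hat\lambda_j)-\psi(\hat\lambda_{j-1})$ for $j\ge2$. These variables lie in $[0,1]$ and are $\cF_0$-measurable. Summation by parts and orthogonality give
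\[
\sum_iU_i(p)\ge\sum_j\E_p\,w_j\big\|t_v-\E_p[t_v\mid\cF_{j-1}]\big\|_2^2 .
\]
A variance is half the mean squared distance between two independent copies. With $\chi_j(v)=p(F_j(v))/p(F_{j-1}(v))$, condition \eqref{eq:separated} therefore yields
\begin{equation}\label{eq:collision}
\sum_iU_i(p)\ge\sum_j(m_j+\dots+m_k)\,\E_p\,w_j(1-\chi_j)\ge\E_p\sum_lm_l\psi(\hat\lambda_l)-h\sum_j\E_p\,w_j\chi_j .
\end{equation}

\emph{Step 4: the last sum is small.} Suppose first that $p(A_j(v))>\kappa\,p(A_{j-1}(v))$. Then $\tau_j(v)>Q^2\tau_{j-1}(v)$. If $\tau_j(v)\ge Q$, then $\hat\lambda_j(v)=\infty$ and $w_j(v)=0$. Otherwise $\tau_{j-1}(v)<1/Q$. This forces $j\ge2$ and $\hat\tau_{j-1}(v)=1/Q$, so that $w_j(v)\le1/Q$.

For all remaining $v$ we have $\chi_j(v)\le\kappa\,p(A_{j-1}(v))/p(F_{j-1}(v))$. Each cell of $\cA_{j-1}$ contains at most $|\cF_0|$ cells of $\cF_{j-1}$, so the mean of this upper bound is at most $\kappa|\cF_0|\le1/Q$.

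Hence $\E_pw_j\chi_j\le2/Q$. By \eqref{eq:round} and \eqref{eq:collision}, the total loss is at most $3kh/Q=1$.
\end{proof}

\noindent For a probability measure $\mu$ on $V$ and $v$ in its support, write
\[
L^\mu(v)=\Big(\log\frac1{\mu(A_j(v))}\Big)_{1\le j\le k}.
\]

\begin{proposition}\label{prop:measure}
Let $T\subset[0,1]^n$ satisfy \eqref{eq:separated}. For every probability measure $\mu$ on $V$ and every $0<\delta\le1$,
\[
\int\Gamma_m(L^\mu(v))\,d\mu(v)\le e^{4\delta}\,r(T)+C\sqrt{h\,(k^2+k/\delta)\log(3kh)} .
\]
\end{proposition}

\begin{proof}
Consider families $p=(p_\cE)$ of probability measures on $V$, indexed by $\{-1,1\}^n$, such that $\E p_\cE=\mu$. By compactness, one of them maximizes
\[
\E\Big[\sum_vp_\cE(v)\langle\cE,t_v\rangle-\sum_{j=1}^ka^j\sum_{A\in\cA_j}\Phi\big(p_\cE(A)\big)\Big].
\]
Take an edge of the cube in direction $i$. The measures at its endpoints are $\bar p\pm y$, where $\bar p=E_ip$ and $y=D_ip$. The average of the bracket over the two endpoints equals
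\[
\sum_vy(v)t_{v,i}-\cH(\bar p,y)
\]
plus terms that do not involve $y$. Replacing $y$ by any other measure admissible for $\bar p$ preserves the constraint $\E p_\cE=\mu$. So the displayed quantity equals $U_i(\bar p)$. By concavity it is at least the average of $U_i(\bar p+y)$ and $U_i(\bar p-y)$. Averaging over the edges and summing over $i$, we obtain
\begin{equation}\label{eq:edge}
r(T)\ge\E\sum_vp_\cE(v)\langle\cE,t_v\rangle\ge\sum_i\E\,\cH(E_ip,D_ip)+\E\sum_iU_i(p_\cE).
\end{equation}

Let
\[
K=\frac1\delta\log(Qa^k)=\frac{2k+1}\delta\log Q+k\log\frac1\kappa\le C\Big(k^2+\frac k\delta\Big)\log Q,
\]
and put $L_j(v)=\min\{h,(L^\mu_j(v)-K)_+\}$. Apply Lemma \ref{lem:entropy} to $f=p_\cE(A)$ for each $A\in\cA_j$ with $\mu(A)>0$, multiply by $a^j$, and sum. Cells with $\mu(A)=0$ contribute nothing. With $\tau_j$ and $\lambda_j$ now denoting the temperatures of $p_\cE$, the result is
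\[
e^{4\delta}\sum_i\E\,\cH(E_ip,D_ip)\ge\E\,\E_{p_\cE}\sum_{j=1}^k\tau_jL_j-kha^ke^{-\delta K}\ge\E\,\E_{p_\cE}\sum_{j=1}^k\tau_jL_j-1 .
\]
Insert this and Lemma \ref{lem:local} into \eqref{eq:edge}. We get
\[
r(T)+2\ge e^{-4\delta}\,\E\,\E_{p_\cE}\sum_{j=1}^k\big(\tau_jL_j+m_j\psi(\lambda_j)\big)\ge e^{-4\delta}\int\Gamma_m(L(v))\,d\mu(v).
\]
The last step uses Lemma \ref{lem:Gamma}(1), which holds whatever the temperatures are, and $\E p_\cE=\mu$. Finally, $\Gamma_m(L^\mu(v))\le\Gamma_m(L(v))+\sqrt{2hK}$ by Lemma \ref{lem:Gamma}(2).
\end{proof}

\begin{remark}
The measure $\bar p$ above depends on the coordinate $i$, whereas \eqref{eq:separated} controls only a sum over all coordinates. The same difficulty arises in \cite[Remark 3.8]{Sha}, where it is shown that the Gibbs measures for different coordinates have no common majorant. Here the concavity of $U_i$ lets us pass to the single measure $p_\cE$ at no cost.
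\end{remark}

\noindent We return to trees. For the walk itself, a union bound reverses Proposition \ref{prop:measure}. This gives our first comparison.

\begin{theorem}\label{thm:power}
Let $V$ be a set of vertices of a finite tree, with diameter $D\ge1$, and let $M=M(V)$. If $\{t_v\}_{v\in V}$ satisfies \eqref{eq:expansion}, then for all real numbers $b_v$,
\[
\E\max_{v\in V}(b_v+S_v)\le\E\max_{v\in V}\big(b_v+\langle\cE,t_v\rangle\big)+C\sqrt M\,D^{1/4}\log^{3/4}(2D).
\]
\end{theorem}

\begin{proof}
Put $\ell=\log(2D)$ and $\eta=M^{-1/2}D^{1/4}\ell^{3/4}$, so that the asserted error is $C\eta M$. Assume that all $t_v$ lie in $[0,1]^n$.

\smallskip
\emph{Step 1: reduction to one generation.} If we move the root and reverse the signs between the old root and the new one, all the $S_v$ change by the same centered variable. We may therefore take the root in $V$. All vertices of $V$ then have depth at most $D$.

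Since $|S_u-S_v|\le D$, vertices with $b_v<\max_ub_u-D$ never maximize $b_v+S_v$. Group the other vertices according to their depth and the value of $\lfloor b_v\rfloor$. There are at most $(D+1)^2$ groups. By \eqref{eq:conc} and a union bound, some group $W$, on which $\lfloor b_v\rfloor=b$, satisfies
\[
\E\max_{v\in V}(b_v+S_v)\le b+1+M(W)+C\sqrt{D\ell}.
\]
With $T_W=\{t_v\}_{v\in W}$ we also have $\E\max_v(b_v+\langle\cE,t_v\rangle)\ge b+r(T_W)$. Moreover $1+\sqrt{D\ell}\le C\eta M$, because $M\ge c\sqrt D$. It is thus enough to prove that
\begin{equation}\label{eq:goal}
M(W)\le r(T_W)+C\eta M .
\end{equation}
As $M(W)\le M$, we may assume that $\eta\le1$, that $r(T_W)\le M$, and that the common depth $h$ of the vertices of $W$ is at least $1$. Note that $\eta\ge cD^{-1/4}$, since $M\le D$.

\smallskip
\emph{Step 2: the lower bound for $r(T_W)$.} Put $h_0=h$ and $h_j=\lceil h_{j-1}/(1+\eta)\rceil-1$, stopping at the first $k$ with $h_k=0$. Then
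\[
h_j<\frac{h_{j-1}}{1+\eta}\le h_j+1,\qquad k\le C\ell/\eta,\qquad\log(3kh)\le C\ell .
\]
Let $m_j=h_{j-1}-h_j$, and let $\cA_j$ partition $W$ according to the ancestor at depth $h-h_j$. If $A_j(u)\ne A_j(v)$, then
\[
d(u,v)\ge2(h_j+1)\ge\frac{2(m_j+\dots+m_k)}{1+\eta}.
\]
So \eqref{eq:separated} holds with $m/(1+\eta)$ in place of $m$. Clearly $\Gamma_m\le(1+\eta)\Gamma_{m/(1+\eta)}$. Proposition \ref{prop:measure} with $\delta=\eta$ now gives, for every probability measure $\mu$ on $W$,
\begin{equation}\label{eq:lower}
\int\Gamma_m(L^\mu)\,d\mu\le e^{5\eta}r(T_W)+\frac{C\sqrt{D\ell^3}}{\eta}\le r(T_W)+C\eta M .
\end{equation}

\emph{Step 3: the upper bound for $M(W)$.} Let $\mu$ be the law of a vertex that maximizes $S_v$ over $W$. Cut the path from the root to $v$ into consecutive segments of lengths $m_1,\dots,m_k$, and let $x_j(v)$ be the average of the signs on the $j$th segment. Then $S_v=\sum_jm_jx_j(v)$. The variable $x_j(v)$ takes $m_j+1$ values, and each value $x$ has probability at most $e^{-m_jI(x)}$. Hence $\E e^{m_jI(x_j(v))}\le h+1$. The variables $x_1,\dots,x_j$ are constant on each cell of $\cA_j$, so we may define
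\[
Y=\sum_{j=1}^k\sum_{A\in\cA_j}\mu(A)\exp\Big(\sum_{l\le j}m_lI(x_l(A))\Big).
\]
We have $Y\ge1$, and $\E Y\le k(h+1)^k$ by independence along each path. For every $v$ in the support of $\mu$ and every $j$,
\[
\sum_{l\le j}m_lI(x_l(v))\le L_j^\mu(v)+\log Y .
\]
By Lemma \ref{lem:Gamma}(2), $S_v\le\Gamma_m(L^\mu(v))+\sqrt{2h\log Y}$. Evaluate this at the maximizer and take expectations:
\[
M(W)\le\int\Gamma_m(L^\mu)\,d\mu+C\sqrt{Dk\ell}\le\int\Gamma_m(L^\mu)\,d\mu+C\eta M .
\]
Together with \eqref{eq:lower}, this proves \eqref{eq:goal}.
\end{proof}

\noindent Theorem \ref{thm:power} is of no use when $M$ is of order $\sqrt D$. To cover all trees we apply it only inside small clusters, and compare the clusters with one another through Gaussian processes. This leads to the main result.

\begin{theorem}\label{thm:main}
Let $V$ be a nonempty set of vertices of a finite tree, and let $M=\E\max_{v\in V}S_v$. Let $T=\{t_v\}_{v\in V}\subset\R^n$ satisfy $\|t_u-t_v\|_2^2\ge d(u,v)$ and $\|t_u-t_v\|_\infty\le1$ for all $u,v\in V$. Then
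\[
r(T)\ge M-\frac{CM}{\log(2+M)},
\]
where $C>0$ is a universal constant.
\end{theorem}

\begin{proof}
Since $r(T)\ge0$, we may assume that $M$ exceeds a large universal constant. We may also assume that $r(T)\le M$ and $T\subset[0,1]^n$. Identify $V$ with $T$, and measure diameters in the Euclidean metric of $T$. Then $\diam V\le CM$.

\smallskip
\emph{Step 1: the clusters.} Let $T_0$ be a maximal $M^{0.9}$-separated subset of $T$. Theorem \ref{thm:sudakov} gives $\log|T_0|\le CM^{0.2}$. By Lemma \ref{lem:gauss} with $\beta=M^{-1/2}$,
\[
g(T_0)\le r(T_0)+CM^{0.7}\le2M .
\]
Take the partitions $\cB_l$ of $T_0$ given by the majorizing measure theorem. Extend them to $V$ by placing each point in the cell of a fixed nearest point of $T_0$. This increases diameters by at most $2M^{0.9}$. With $l_0=\lfloor\frac1{20}\log_2M\rfloor$ we obtain
\[
\sum_{l=l_0}^{2l_0}2^{l/2}\diam B_l(v)\le C_1M\qquad\text{for all }v\in V,
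\]
where $C_1$ is universal. Put $\theta=C_1M/l_0$. As in \cite{DNOS}, stop each $v$ at the first $l\in[l_0,2l_0]$ for which $\diam B_l(v)\le\theta2^{-l/2}$. Such an $l$ exists by the last display. The stopped cells form a partition $\cB$ of $V$. At most $2^{2^l}$ of its cells have level $l$, and $\log|\cB|\le2^{2l_0}\le M^{0.1}$.

\smallskip
\emph{Step 2: each cluster acts as a shift.} For $B\in\cB$, choose $v_B\in B$ and write $T_B=\{t_v\}_{v\in B}$. The variable $Z_B=\max_{v\in B}\langle\cE,t_v-t_{v_B}\rangle$ has mean $r(T_B)$. By \eqref{eq:conc},
\[
\PP\Big(\max_B|Z_B-r(T_B)|>y\theta\Big)\le C\sum_{l\ge0}2^{2^l}e^{-c2^ly^2},
\]
and so $\E\max_B|Z_B-r(T_B)|\le C\theta$. The same argument applies to the walk, because $\|s_u-s_v\|_2\le\|t_u-t_v\|_2$. Therefore
\begin{equation}\label{eq:shifts}
M\le\E\max_B\big(M(B)+S_{v_B}\big)+C\theta,\qquad\E\max_B\big(r(T_B)+\langle\cE,t_{v_B}\rangle\big)\le r(T)+C\theta .
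\end{equation}

\emph{Step 3: inside the clusters.} The diameter of $B$ in the tree metric is at most $\theta^22^{-l_0}\le M^{2-1/20}$. Since $M(B)\le M$, Theorem \ref{thm:power} gives
\begin{equation}\label{eq:inside}
M(B)\le r(T_B)+CM^{1-1/80}\log^{3/4}M\le r(T_B)+C\theta .
\end{equation}
(If $B$ is a singleton, then $M(B)=r(T_B)=0$.)

\smallskip
\emph{Step 4: between the clusters.} Apply Lemma \ref{lem:gauss}, with $\beta=M^{-1/2}$, to each of the sets $\{s_{v_B}\}_B$ and $\{t_{v_B}\}_B$. Compare the two resulting Gaussian processes by the Sudakov--Fernique inequality. This yields
\begin{equation}\label{eq:between}
\E\max_B\big(M(B)+S_{v_B}\big)\le\E\max_B\big(M(B)+\langle\cE,t_{v_B}\rangle\big)+CM^{0.6}.
\end{equation}
Combining \eqref{eq:shifts}, \eqref{eq:inside} and \eqref{eq:between}, we get $M\le r(T)+C\theta$. Since $\theta\le CM/\log M$, the theorem follows.
\end{proof}

\section{Discussions and further remarks}\label{sec:discussion}

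\subsection{Discussion: Theorems \ref{thm:sharma} and \ref{thm:sudakov} versus Theorem \ref{thm:main}}\label{sec:versus}

Fix integers $q\ge2$ and $m\ge1$, and put $\alpha=(\log q)/m$. Take the $q$-ary tree with $N$ generations, replace each edge by a path of length $m$, and let $V_N$ be the set of leaves. The walk is then a branching random walk. The classical formula for its speed \cite{Big} gives, as $N\to\infty$,
\begin{equation}\label{eq:brw}
M(V_N)\sim Nm\,I^{-1}(\alpha),\qquad g(\{s_v\}_{v\in V_N})\sim Nm\sqrt{2\alpha}.
\end{equation}
Consider all sets $T\subset[0,1]^n$, in any dimension, that are isometric to $\{s_v\}_{v\in V_N}$. They have the same Gaussian complexity, and Theorem \ref{thm:main} determines how small their Rademacher complexity can be:
\[
\lim_{N\to\infty}\ \inf_T\frac{r(T)}{g(T)}=\frac{I^{-1}(\alpha)}{\sqrt{2\alpha}}.
\]
The limit tends to $1$ as $\alpha\to0$, which is the regime of Theorem \ref{thm:sharma}. For fixed $\alpha$ it is strictly less than $1$. Both error terms of Theorem \ref{thm:sharma} for the set $\{s_v\}$ are then of order $N$, as Remark \ref{rem:window} anticipates.

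A minoration at one scale does not give this limit. A set of leaves at mutual tree distance at least $2m(N-j+1)$ has at most $q^j$ elements. A bound that uses only this separation and this cardinality must also hold for $q^j$ disjointly supported $0$--$1$ vectors of weight $m(N-j+1)$. It is therefore at most
\[
\sqrt{2m(N-j+1)\,j\log q}\le\big(\tfrac12+o(1)\big)\,g(T).
\]
By contrast, the true ratio is at least $(2\log2)^{-1/2}>0.84$ for all $\alpha\le\log2$.

\subsubsection{Examples}

Three examples show the limits of Theorem \ref{thm:main}.

\begin{enumerate}
\item \emph{An error term is needed.} For the two ends of a single edge, $M=1/2$. The expansion $T=\{0,(e_1+e_2)/\sqrt2\}$ has $r(T)=\sqrt2/4$.

\item \emph{The bound on the coordinates is needed.} Let $V$ be the set of leaves of a star with $N$ arms of length $m$. The vectors $\sqrt m\,e_j$, $j\le N$, have the required Euclidean distances, and their Rademacher complexity is at most $\sqrt m$. However, $M(V)\to m$ as $N\to\infty$.

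\item \emph{The paths of a tree cannot be replaced by an arbitrary set of $0$--$1$ vectors.} In both $P=\{000,011,101,110\}$ and $P'=\{e_1,e_2,e_3,e_4\}$, all distances equal $\sqrt2$. One checks that $r(P)=1$ and $r(P')=7/8$. The $N$th Cartesian powers of $P$ and $P'$ are thus isometric, while their Rademacher complexities are $N$ and $7N/8$.
\end{enumerate}

\noindent We do not know the optimal order of the error term in Theorem \ref{thm:main} or in Theorem \ref{thm:power}.

\subsection{Further remarks}

\subsubsection{Tree codes}

The hypothesis of the next result is the distance condition for tree codes \cite{Sch}, imposed only on words of full length. The conclusion is that every such code compresses a uniform source at least as well, to leading order, as the code formed by the paths of the tree.

\begin{corollary}
Fix integers $q\ge2$ and $m\ge1$. Let $t:\{1,\dots,q\}^N\to\{0,1\}^n$ be such that the Hamming distance $d_H(t_u,t_v)$ is at least $2m(N-j)$ whenever the longest common prefix of $u$ and $v$ has length $j$. If $Y$ is uniform on $\{0,1\}^n$, then
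\[
\E\min_vd_H(Y,t_v)\le\frac n2-Nm\,I^{-1}\Big(\frac{\log q}m\Big)+o(N)
\]
as $N\to\infty$, uniformly in $n$ and $t$. The path indicators of $V_N$ give equality.
\end{corollary}

\begin{proof}
With $\cE=2Y-\mathbf 1$ we have $d_H(Y,t_v)=\sum_iY_i-\langle\cE,t_v\rangle$. So the left side equals $n/2-r(\{t_v\})$. Apply Theorem \ref{thm:main} and \eqref{eq:brw}.
\end{proof}

\subsubsection{Positive temperature}

The shifts in Theorem \ref{thm:power} allow us to compare the log-partition functions studied in \cite{Tal02,Sha}, with an error that does not depend on the temperature.

\begin{corollary}
In the setting of Theorem \ref{thm:power}, for every probability measure $\mu$ on $V$ and every $\beta>0$,
\[
\frac1\beta\,\E\log\int e^{\beta S_v}d\mu(v)\le\frac1\beta\,\E\log\int e^{\beta\langle\cE,t_v\rangle}d\mu(v)+C\sqrt M\,D^{1/4}\log^{3/4}(2D).
\]
\end{corollary}

\begin{proof}
By continuity we may assume that $\mu$ has full support. Let $\gamma_v$ be independent standard Gumbel variables, shifted to have mean zero. For all real $x_v$ we have $\log\sum_ve^{x_v}=\E\max_v(x_v+\gamma_v)$. Apply Theorem \ref{thm:power} with $b_v=(\log\mu(v)+\gamma_v)/\beta$ and average over the $\gamma_v$.
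\end{proof}

\end{document}
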